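# Gaps in the Sequence of Minimal Approximations of a Tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call $r$ a gap of a tensor if the tensor has no best canonical approximation with $r$ terms in the Frobenius norm. For real and for complex tensors with $s\ge3$ indices, it is proved that every subset of $\{2,\dots,R-1\}$ is the set of gaps of some tensor of rank $R$. For fixed $s$ and size $n\times\dots\times n$, this holds for all $R$ up to $(1-O(1/n))\,n^{s-1}/s$, and this range is asymptotically sharp.

**AMS subject classifications:** 15A69, 14N07, 41A50

**Key words:** Tensors, canonical decomposition, minimal approximation, nonexistence, secant varieties, multilevel Toeplitz matrices.

## 1. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We consider tensors in $(\mathbb F^n)^{\otimes s}$, where $s\ge3$ and $n\ge4$, with the Frobenius inner product (linear in the first argument). The tensors of rank one form a manifold $X$ of dimension
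$$d=s(n-1)+1,$$
and $\mathcal T_r$ denotes the set of sums of at most $r$ of them.

If $r\le\operatorname{rank}A$, a point of $\mathcal T_r$ nearest to $A$ is called a *minimal approximation* of rank $r$. It is strictly better than every tensor of smaller rank, since a nonzero residual can be reduced by one more term. Tyrtyshnikov [12] proved that its factors inherit the linear constraints that $A$ satisfies in each direction. He also pointed out that, unlike matrices, tensors may lack minimal approximations at some ranks. Accordingly, define the *gap set*
$$G(A)=\{r\ge1:\ \text{the distance from } A \text{ to } \mathcal T_r \text{ is not attained}\}.$$
Since $\mathcal T_1$ is closed, a tensor of rank $R$ has $G(A)\subset\{2,\dots,R-1\}$. We ask which sets occur. For instance, must the gaps form an interval, or can a minimal approximation disappear and return many times as $r$ grows?

The earlier results known to us concern one rank at a time. De Silva and Lim [7] found open sets of real tensors with the gap $2$, and Stegeman [11] studied existence at a given rank for real tensors with two slices. Qi, Michałek and Lim [10] proved that almost every complex tensor has no gaps. Ballico [1] showed that, in many cases, a generic sum of a tangent vector to $X$ and $r-2$ points of $X$ has rank greater than $r$, so that $r$ is one of its gaps.

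We will prove that existence at some ranks puts no restriction on existence at the others. Suppose that
$$2\le R\le \frac{(n-2)\,n^{s-1}}{d}-4d. \tag{1.1}$$
Then, over either field, every subset of $\{2,\dots,R-1\}$ is the gap set of a tensor of rank $R$ (Theorems 4.1 and 5.1). Over $\mathbb R$, each pattern of existence at the ranks $r\le R$ occurs on an open set. For fixed $s$ and $n\to\infty$, no gap exceeds $(1+o(1))n^{s-1}/s$, so (1.1) is asymptotically sharp. The result is of the same type as the theorem on arbitrary convergence curves of GMRES [8]. The tensors we obtain are not explicit.

The proof begins with a description of $\mathcal T_r$ near a tensor of the kind considered in [1]. For $r=2$, smoothness of the secant variety at such a tensor is known from [5]. For large $r$ we have to exclude all unexpected ways of approaching the tensor. The main difficulty then lies in the complex case. There each gap imposes an equation, and the common solutions must avoid an exceptional set about which we know only that it is algebraic and proper.

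A property is *generic* if it holds outside the zeros of a polynomial that does not vanish identically on the parameter space. Smoothness is understood in the real sense. Condition (1.1) is assumed in Sections 2–5.

## 2. Tangent spaces in general position

A *translate* of a subspace $F$ is a subspace $gF$, where $g$ is a tensor product of invertible matrices. The following lemma and its proof are a special case of the stationarity argument of Blomenhofer and Casarotti [3], which extends ideas of Ådlandsvik and Nenashev.

**Lemma 2.1.** *Let $F$ be a subspace of dimension $f\ge1$ in a tensor product space of dimension $N$. Then $k$ generic translates of $F$ are linearly independent if $(k+f-1)f\le N$, and span the whole space if $(k-f)f\ge N$.*

*Proof.* Let $\rho_j$ be the dimension of the sum of $j$ generic translates. The number $a_j=f-(\rho_{j+1}-\rho_j)$ is the generic dimension of
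$$C=F\cap(g_1F+\dots+g_jF),$$
so $a_j\le a_{j+1}\le f$.

Suppose that $a_{j+1}=a_j>0$. Then $C$ does not change when we add a generic translate to the sum and remove an old one. Doing this $j$ times shows that $C$ is the same for all generic tuples. Applying this to $(gg_1,\dots,gg_j)$ gives $g^{-1}C\subset g_1F+\dots+g_jF$ for generic $g$, hence for all $g$. The translates of a nonzero subspace span the whole space, so $\rho_j=N$.

Thus, once positive, $a_j$ increases strictly as long as $\rho_j<N$. Hence $a_j>0$ implies $\rho_{j+f-1}=N$. If $k$ generic translates are dependent, then $a_{k-1}>0$ and $N\le(k+f-2)f$. If $(k-f)f\ge N$, then either $\rho_{k-f}=N$ or $a_{k-f-1}>0$, and in both cases $\rho_k=N$. □

Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb F^n$. The *degree* of an entry of a tensor is the number of its nonzero indices. For $p=(p_1,\dots,p_s)$ with $p_i\in\operatorname{span}(e_1,\dots,e_{n-1})$, put
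$$x(p)=(e_0+p_1)\otimes\dots\otimes(e_0+p_s).$$
For $q$ of the same form and $c\in\mathbb F$, the tensor
$$\Phi_2=\Big(\frac c2+\frac1{2h}\Big)x(p+hq)+\Big(\frac c2-\frac1{2h}\Big)x(p-hq) \tag{2.1}$$
is a polynomial in $\tau=h^2$, $c$, $p$ and $q$. At $\tau=0$ it equals $c\,x(p)+x'(p)q$, where $x'$ is the derivative of $x$.

Let $Z_r=\mathbb F^{2d-1}\times X^{r-2}$ be the set of points $z=(c,p,q,x_3,\dots,x_r)$, and put
$$\Phi_r(\tau,z)=\Phi_2(\tau,c,p,q)+x_3+\dots+x_r.$$
This tensor belongs to $\mathcal T_r$ whenever $\tau$ is a *nonzero square*, that is, $\tau>0$ over $\mathbb R$ and $\tau\ne0$ over $\mathbb C$.

Write $T_x$ for the tangent space to $X$ at $x$. The image of the derivative of $\Phi_r$ at $(0,z)$ is
$$T(z)=F(z)+T_{x_3}+\dots+T_{x_r}, \tag{2.2}$$
where $F(z)$ is the image of the derivative of $\Phi_2$. Let $\pi_i$ delete the last two coordinates in direction $i$.

**Lemma 2.2.** *Let $2\le r\le R$. For generic $z\in Z_r$,*
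$$\dim T(z)=rd,\qquad \dim\pi_1T(z)=\dim\pi_2T(z)=r(d-2). \tag{2.3}$$
*Moreover, the tangent spaces at $r$ generic points of $X$ are linearly independent.*

*Proof.* Consider the derivative of $\Phi_2$ at
$$\tau=0,\quad c=0,\quad p=0,\quad q=(e_1,e_1,e_1,0,\dots,0). \tag{2.4}$$
Variations of $c,q,p,\tau$ affect only the entries of degrees $0,1,2,3$, respectively. The derivatives in $c$ and $q$ are injective, and the derivative in $\tau$ is $e_1\otimes e_1\otimes e_1\otimes e_0\otimes\dots\otimes e_0$. A variation $\delta p$ in the kernel satisfies
$$\delta p_i\otimes q_j+q_i\otimes\delta p_j=0,\qquad i<j.$$
Hence $\delta p_j=0$ for $j>3$, and $\delta p_i=\lambda_iq_i$ for $i\le3$, with $\lambda_i+\lambda_j=0$ for all three pairs. So $\delta p=0$, and the image $F$ has dimension $2d$.

By (1.1) and Lemma 2.1, there are independent spaces $F,g_2F,\dots,g_kF$ with $k=\lceil R/2\rceil$. For small $\tau=h^2>0$, the image of the derivative of $\Phi_2$ is close to $F$. By (2.1) and a comparison of dimensions, it equals $T_{x(p+hq)}\oplus T_{x(p-hq)}$. We may therefore replace any of the $k$ spaces by a sum of two tangent spaces without losing independence. This proves the first equality and the last assertion.

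The same argument works when one of the sizes is $n-2$ and $d$ is replaced by $d-2$. For generic $z$, the space $\pi_iT(z)$ is the space (2.2) at a generic point of this smaller format. This gives the remaining equalities. □

Call $z$ *nondegenerate* if (2.3) holds, $q_1,q_2,q_3\ne0$, and the first factors of $x(p),x_3,\dots,x_r$ are pairwise nonproportional. This is a generic condition.

For a subspace $L$, let $S_i(L)$ be the span of the slices of its elements in direction $i$. Let $\Lambda_i(L)=\mathbb F^n\otimes S_i(L)$, with $\mathbb F^n$ placed in position $i$. Put $U=\operatorname{span}(e_{n-2},e_{n-1})$.

**Lemma 2.3.** *Let $z$ be nondegenerate, $L^0=\operatorname{span}(x(p),x'(p)q)$ and $L=L^0+\operatorname{span}(x_3,\dots,x_r)$. Then, for $i=1,2$:*

*(a) $\dim S_i(L)=r$, and $\Lambda_i(L)\cap T_{x_t}=\Lambda_i(\mathbb Fx_t)$ for $t\ge3$;*

*(b) if $0\ne e\in U$ and $e\otimes y\in T(z)$, with $e$ in position $i$, then $y\in S_i(L)$;*

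*(c) $\Lambda_1(L)\cap\Lambda_2(L)=L$.*

*Proof.* We have $\Lambda_i(\mathbb Fx_t)\subset T_{x_t}$. Since $F(z)$ is the limit of $T_{x(p+hq)}\oplus T_{x(p-hq)}$ as $h\to0$, we also have $\Lambda_i(L^0)\subset F(z)$. The sum (2.2) is direct and $\dim S_i(L^0)=2$, which gives (a).

By (2.3), the space $T(z)\cap\ker\pi_i$ has dimension $2r$. It contains $U\otimes S_i(L)$, which has the same dimension. This gives (b).

The intersection in (c) can be computed in each summand of (2.2). In $T_{x_t}$ it is $\mathbb Fx_t$. For the first summand, group together the directions $3,\dots,s$ and write
$$x(p)=a\otimes b\otimes w,\qquad x'(p)q=a'\otimes b\otimes w+a\otimes b'\otimes w+a\otimes b\otimes w'.$$
Each of the pairs $(a,a')$, $(b,b')$, $(w,w')$ is independent. An element of $\Lambda_1(L^0)$ has the form
$$u\otimes b\otimes w+u'\otimes(b'\otimes w+b\otimes w').$$
If it lies in $\Lambda_2(L^0)$, its coefficients at $b'$ and $b$ lie in $\operatorname{span}(a\otimes w,\ a'\otimes w+a\otimes w')$. The first condition gives $u'=\lambda a$, and the second gives $u=\lambda a'+\mu a$. So the element lies in $L^0$. □

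## 3. Decompositions with two colliding terms

We use Whitney stratifications in the following form; see [4, Section 9.7] and [13]. A closed real semialgebraic set has a finite partition into semialgebraic manifolds, called strata, such that:

- a prescribed semialgebraic subset is a union of strata;
- the frontier of each stratum is a union of strata of smaller dimension;
- if points of one stratum converge to a point $B$ of another stratum $\Sigma$, every limit of their tangent spaces contains the tangent space to $\Sigma$ at $B$.

The same holds for a complex algebraic variety and a constructible subset, with algebraic strata.

Let $K(z)$ be the image of the derivative of $\Phi_r(0,\cdot)$ at $z$, and let $\omega(z)=\partial_\tau\Phi_r(0,z)$. When $\dim T(z)=rd$, we have $T(z)=K(z)\oplus\mathbb F\omega(z)$. In this case let $\nu(z)\ne0$ be the component of $\omega(z)$ orthogonal to $K(z)$.

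**Theorem 3.1.** *Let $2\le r\le R$, let $z\in Z_r$ be generic, and put $B=\Phi_r(0,z)$. For every neighborhood $O$ of $(0,z)$, all tensors of $\mathcal T_r$ sufficiently close to $B$ have the form $\Phi_r(\tau,z')$, where $(\tau,z')\in O$ and $\tau$ is a nonzero square.*

*Proof.* By Lemma 2.2, the closure of $\mathcal T_r$ has dimension $rd$, and its subset $D=\Phi_r(0,Z_r)$ has dimension $rd-1$. Stratify the closure so that $D$ is a union of strata. A generic $z$ is nondegenerate, and $B$ lies in a stratum of dimension $rd-1$. This stratum coincides with $D$ near $B$, so its tangent space at $B$ is $K(z)$.

Call a tuple $(y_1,\dots,y_r)\in X^r$ *regular* if the spaces $T_{y_t}$ are independent and $\sum y_t$ lies in a stratum of dimension $rd$. The tangent space to that stratum is then $\bigoplus T_{y_t}$. Regular tuples are dense in $X^r$.

Take a sequence of regular tuples whose sums tend to $B$, and let $L_k$ be the span of the $k$-th tuple. We will show that, along a subsequence, these tuples are given by parameters tending to $(0,z)$.

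*Step 1: the spans converge.* The spaces $L_k$, $S_1(L_k)$ and $S_2(L_k)$ have dimension $r$. After passing to a subsequence, they converge to spaces $L'$, $S_1'$ and $S_2'$, and $\bigoplus T_{y_t}$ converges to a space $T'$. Then $T'$ contains $\mathbb F^n\otimes S_i'$. By the Whitney condition, it also contains $K(z)$ as a hyperplane.

For each nonzero $y\in S_i'$, the two-dimensional space $U\otimes y\subset T'$ must therefore meet $K(z)$ nontrivially. By Lemma 2.3(b), $y\in S_i(L)$. Hence
$$L'\subset\Lambda_1(L)\cap\Lambda_2(L)=L,$$
and so $L'=L$ and $S_i'=S_i(L)$.

*Step 2: the directions of the terms converge.* We use simultaneous diagonalization, as in [9]. Choose linear forms $\varphi,\psi$ such that $\psi/\varphi$ takes finite and distinct values on the first factors of $x(p),x_3,\dots,x_r$. Contraction in the first direction gives maps $C_\varphi,C_\psi:L\to S_1(L)$, and $C_\varphi$ is invertible. The operator $C_\varphi^{-1}C_\psi$ has simple eigenvalues with eigenvectors $x_3,\dots,x_r$, and one double eigenvalue with invariant plane $L^0$.

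The corresponding operators on $L_k$ converge to this operator, and their eigenvectors are $y_1,\dots,y_r$. By continuity of spectral projectors, after renumbering we have
$$y_t\to x_t\quad(t\ge3),\qquad y_1+y_2\to c\,x(p)+x'(p)q,\qquad \operatorname{span}(y_1,y_2)\to L^0.$$
The only tensors of rank one in $L^0$ are multiples of $x(p)$, since the first unfolding of any other element has rank two. Thus
$$y_1=\alpha\,x(p'),\qquad y_2=\beta\,x(p''),\qquad p',p''\to p.$$

*Step 3: the parameters converge.* The entries of degrees $0$ and $1$ give $\alpha+\beta\to c$ and $\alpha p'+\beta p''\to cp+q$. It follows that
$$(\alpha-\beta)(p'-p'')/2\to q\ne0,$$
and so $h=1/(\alpha-\beta)\to0$. The tensors $y_1,y_2$ are exactly the two terms of (2.1) with the parameters
$$h^2,\qquad \alpha+\beta,\qquad \frac{p'+p''}2,\qquad \frac{p'-p''}{2h},$$
which tend to $0,c,p,q$.

*Step 4: arbitrary decompositions.* We may assume that $O$ is compact. By Steps 1–3, every regular tuple with sum in some open neighborhood of $B$ is given, up to order, by parameters in $O$. Any $r$-term decomposition of a tensor in that neighborhood, zero terms allowed, is a limit of such tuples. Their terms stay bounded, so (2.1) keeps $h$ away from zero. A limit point of their parameters is the required $(\tau,z')$. □

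Call $z$ *good* if it is nondegenerate and the conclusion of Theorem 3.1 holds for it.

**Corollary 3.1.** *Let $z\in Z_r$ be good. On some neighborhood $\mathcal V$ of $B=\Phi_r(0,z)$ there is a smooth function $\Delta_r:\mathcal V\to\mathbb F$ such that:*

*(a) every $A\in\mathcal V$ has rank at least $r$, and $r\notin G(A)$ if and only if $\Delta_r(A)$ is a nonzero square;*

*(b) $\Delta_r(\Phi_r(\tau,z'))=\tau$ for $(\tau,z')$ near $(0,z)$;*

*(c) for $z'$ near $z$, the derivative of $\Delta_r$ at $\Phi_r(0,z')$ is $Y\mapsto\langle Y,\nu(z')\rangle/\|\nu(z')\|^2$.*

*Proof.* The map $\Phi_r$ embeds a small open neighborhood of $(0,z)$ as a submanifold $M$, on which $\tau$ is a coordinate. Let $M^+$ be the open part of $M$ where $\tau$ is a nonzero square. By Theorem 3.1, the sets $\mathcal T_r$ and $M^+$ coincide near $B$.

By the tubular neighborhood theorem, each $A$ near $B$ has a unique nearest point $\Pi(A)\in M$. It is the only point of $M$ near $B$ whose residual is normal to $M$. The map $\Pi$ is smooth, and its derivative at a point of $M$ is the orthogonal projector onto the tangent space. Putting $\Delta_r=\tau\circ\Pi$ gives (b) and (c).

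Since $B$ lies in the closure of $\mathcal T_r$, only points of $\mathcal T_r$ near $B$ matter in approximating $A$. If $\Pi(A)\in M^+$, then $\Pi(A)$ is a nearest point of $\mathcal T_r$. Conversely, a nearest point of $\mathcal T_r$ lies in $M^+$. Its residual is then normal to $M$, so it equals $\Pi(A)$.

Finally, suppose that $A\in\mathcal T_{r-1}$ is close to $B$. Then $A+\varepsilon y\in M$ for every $y\in X$ and all small $\varepsilon$. So the tangent space to $M$ at $A$ contains $X$, contrary to $rd<n^s$. □

## 4. Minimal approximations of real tensors

**Theorem 4.1.** *Let $\mathbb F=\mathbb R$, $s\ge3$, $n\ge4$, and let $R$ satisfy (1.1). For every $E\subset\{2,\dots,R-1\}$ there is a nonempty open set of tensors $A$ with*
$$G(A)\cap\{1,\dots,R\}=E.$$
*This set contains a tensor of rank $R$, whose gap set is therefore $E$.*

*Proof.* We construct open sets $\mathcal U_2,\dots,\mathcal U_{R+1}$ such that $\mathcal U_r$ meets $\Phi_r(0,Z_r)$, and $G(A)$ agrees with $E$ below $r$ for all $A\in\mathcal U_r$. Let $\mathcal U_2$ be the whole space.

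Given $\mathcal U_r$ with $r\le R$, choose a good $z$ with $B=\Phi_r(0,z)\in\mathcal U_r$. This is possible because good points are dense. Apply Corollary 3.1. Let $\mathcal U_{r+1}$ be the part of $\mathcal U_r\cap\mathcal V$ where $\Delta_r<0$ if $r\in E$, and the part where $\Delta_r>0$ otherwise.

Since $X$ spans the tensor space, there is $y\in X$ with $\langle y,\nu(z)\rangle\ne0$. By (b) and (c), $\Delta_r(B+\varepsilon y)$ changes sign at $\varepsilon=0$. So $\mathcal U_{r+1}$ contains a tensor $B+\varepsilon y\in\Phi_{r+1}(0,Z_{r+1})$, which completes the induction step.

At the last step $R\notin E$. Hence $\mathcal U_{R+1}$ contains $\Phi_R(\tau,z)$ for small $\tau>0$, and this tensor has rank $R$ by (a). □

## 5. Minimal approximations of complex tensors

Over $\mathbb C$ a gap requires $\Delta_r=0$. An arbitrary small move to a good point would now destroy the gaps already obtained. We will show that good points can be found within the solution set, because the equations are sufficiently far from being holomorphic.

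For a smooth function $f$ on a complex manifold, let $\partial f$ be the complex linear part of its differential. Call $f_1,\dots,f_k$ *strongly independent* at a point if the $2k$ forms $\partial f_j,\partial\bar f_j$ are linearly independent over $\mathbb C$ there. This is an open condition. The next lemma is the standard uniqueness property of generic real submanifolds; see [2].

**Lemma 5.1.** *Let $f_1,\dots,f_k$ vanish and be strongly independent at $z\in Z_r$. Then $(f_1,\dots,f_k)$ is a submersion to $\mathbb C^k$ at $z$. Moreover, any generic property holds at some common zeros arbitrarily close to $z$.*

*Proof.* Strong independence means that the $2k$ real forms $d\operatorname{Re}f_j$, $d\operatorname{Im}f_j$, together with their compositions with multiplication by $\mathrm i$, are $4k$ independent real forms. So the map is a submersion, and near $z$ the tangent spaces $H$ to its zero set satisfy $H+\mathrm iH=TZ_r$.

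If a holomorphic function vanishes on this zero set near $z$, its differential vanishes on $H$, hence on $H+\mathrm iH$. By induction, all its derivatives in local coordinates vanish at $z$. Since $Z_r$ is connected, a polynomial with this property vanishes on all of $Z_r$. □

For $z=(c,p,q,x_3,x_4,\dots)$, let $z_r\in Z_r$ be its initial part. Write $K_r=K(z_r)$ and $\nu_r=\nu(z_r)$, and put
$$\gamma_r(z)=\frac{\langle x_{r+1},\nu_r\rangle}{\|\nu_r\|^2}.$$
By Corollary 3.1(c), the equations $\gamma_r=0$ are the linearized gap equations. We solve them first.

**Lemma 5.2.** *There is a point $z\in Z_R$ with $\dim T(z)=Rd$ at which $\gamma_2,\dots,\gamma_{R-1}$ vanish and are strongly independent.*

*Proof.* We prove the assertion with $r=2,\dots,R$ in place of $R$. At the same time we construct a tangent vector $\delta$ to $Z_r$ such that
$$\partial\gamma_j(\delta)=\partial\bar\gamma_j(\delta)=0\quad(j<r),\qquad \partial\nu_r(\delta)\notin\mathbb C\nu_r. \tag{5.1}$$

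For $r=2$, take the point (2.4) and vary $q_1=e_1+\zeta e_2$, $\zeta\in\mathbb C$. The space $K_2$ involves only entries of degree at most two. Hence
$$\nu_2=(e_1+\zeta e_2)\otimes e_1\otimes e_1\otimes e_0\otimes\dots\otimes e_0,$$
and (5.1) holds.

Suppose that $z_r$ and $\delta$ have been constructed, with $r<R$. For $x=u_1\otimes\dots\otimes u_s$, consider the multilinear forms
$$f=\langle x,\nu_r\rangle,\qquad \tilde f=\langle x,\partial\nu_r(\delta)\rangle.$$
The polynomial $f$ has no repeated factors, and by (5.1) it does not divide $\tilde f$. So there is $x\in X$ with $f=0$, $df\ne0$ and $\tilde f\ne0$. Take it as $x_{r+1}$.

At the resulting point, $\gamma_2,\dots,\gamma_r$ vanish. Among the forms $\partial\gamma_j,\partial\bar\gamma_j$ with $j\le r$, only $\partial\gamma_r$ is nonzero on variations of $x_{r+1}$. Among the remaining forms, only $\partial\bar\gamma_r$ is nonzero on $\delta$. The others are independent by induction, so strong independence holds. By Lemma 5.1, we may move the point slightly within the zero set to make it nondegenerate. We keep strong independence and the property that $\nu_r$ is not orthogonal to $T_x$, where $x=x_{r+1}$.

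It remains to find the next $\delta$. Since $K_{r+1}=K_r\oplus T_x$, we can write
$$\nu_{r+1}=\omega-\kappa-\xi,\qquad \kappa\in K_r,\quad \xi\in T_x.$$
The vector $\xi$ is not a multiple of $x$. Otherwise $\nu_{r+1}-\nu_r$ would lie in $K_r+\mathbb Cx$, and both vectors are orthogonal to this space. They would then be equal, and $\nu_r$ would be orthogonal to $T_x$.

Write $\xi=\sum_j u_1\otimes\dots\otimes\eta_j\otimes\dots\otimes u_s$, with $\eta_j$ in position $j$. Some $\eta_j$ is not a multiple of $u_j$. Lemma 2.3 holds in both of the first two directions, so we may assume that this happens for some $j\ne1$. Then
$$x=u_1\otimes y,\qquad \xi=\eta_1\otimes y+u_1\otimes y',\qquad y'\notin\mathbb Cy.$$
Choose $0\ne e\in U$ with $\langle e\otimes y,\nu_r\rangle=0$. Let $\delta$ be the velocity of the curve $x_{r+1}=(u_1+\zeta e)\otimes y$, with $z_r$ fixed. It is annihilated by $\partial\gamma_j$ and $\partial\bar\gamma_j$ for all $j\le r$.

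Along this curve,
$$\nu_{r+1}(\zeta)=(I-P(\zeta))\,\big(\nu_{r+1}(0)-\zeta\,e\otimes y'\big),$$
where $P(\zeta)$ is the orthogonal projector onto $K_{r+1}(\zeta)$. We have $P=W(W^*W)^{-1}W^*$ for a holomorphic basis matrix $W(\zeta)$. Since $\partial_\zeta W^*=0$ and $W(0)^*\nu_{r+1}(0)=0$, it follows that
$$\partial\nu_{r+1}(\delta)=-(I-P(0))(e\otimes y').$$

If this were a multiple of $\nu_{r+1}$, then $e\otimes y'$ would lie in $T(z_{r+1})$. Lemma 2.3(b) would give $y'\in S_1(L)$, and Lemma 2.3(a) would give
$$u_1\otimes y'\in\Lambda_1(L)\cap T_x=\mathbb C^n\otimes y.$$
This contradicts $y'\notin\mathbb Cy$, so (5.1) holds for $r+1$. □

**Theorem 5.1.** *Let $\mathbb F=\mathbb C$, $s\ge3$, $n\ge4$, and let $R$ satisfy (1.1). There is a tensor $A_*$ such that every neighborhood of $A_*$ contains, for every $E\subset\{2,\dots,R-1\}$, a tensor $A$ of rank $R$ with $G(A)=E$.*

*Proof.* For $z\in Z_R$ and positive numbers $\varepsilon_3,\dots,\varepsilon_r$, put
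$$z_r^\varepsilon=(c,p,q,\varepsilon_3x_3,\dots,\varepsilon_rx_r),\qquad B_r(z)=\Phi_r(0,z_r^\varepsilon).$$
The scaling does not change $\nu_r$. For fixed $\varepsilon_t$, goodness of $z_r^\varepsilon$ is a generic property of $z$.

For $r=2,\dots,R$ we construct numbers $\varepsilon_3,\dots,\varepsilon_r$, a point $z\in Z_R$, and functions $\Delta_2,\dots,\Delta_{r-1}$ supplied by Corollary 3.1 and defined near $B_r(z)$. We require that
$$\Delta_2\circ B_r,\ \dots,\ \Delta_{r-1}\circ B_r,\quad \gamma_r,\ \dots,\ \gamma_{R-1} \tag{5.2}$$
vanish and be strongly independent at $z$. For $r=2$ this is Lemma 5.2.

Given these data, use Lemma 5.1 to move $z$ within the zero set of (5.2) so that $z_r^\varepsilon$ is good. Corollary 3.1 supplies $\Delta_r$ near $B_r(z)$, and $\Delta_r\circ B_r$ vanishes identically near $z$.

If $r<R$, consider the following functions on $Z_R$, depending on a real parameter $\varepsilon$:
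$$\Delta_j(B_r+\varepsilon x_{r+1})\quad(j<r),\qquad \varepsilon^{-1}\Delta_r(B_r+\varepsilon x_{r+1}),\qquad \gamma_j\quad(r<j<R).$$
They extend smoothly to $\varepsilon=0$, where they coincide with (5.2) by Corollary 3.1(c). By the implicit function theorem, for small $\varepsilon>0$ they have a common zero near $z$, and they remain strongly independent there. Taking $\varepsilon_{r+1}=\varepsilon$ completes the induction step.

For $r=R$ we obtain a good point $z_*=z_R^\varepsilon$. Put $A_*=\Phi_R(0,z_*)$. The map
$$(\tau,z')\longmapsto\big(\Delta_2(\Phi_R(\tau,z')),\ \dots,\ \Delta_{R-1}(\Phi_R(\tau,z')),\ \tau\big)\in\mathbb C^{R-1}$$
vanishes at $(0,z_*)$ and is a submersion there. So arbitrarily near this point we can arrange that $\tau\ne0$ and that $\Delta_j=0$ exactly for $j\in E$. By Corollary 3.1(a), the tensor $A=\Phi_R(\tau,z')$ has rank $R$ and gap set $E$. □

## 6. Gap sets of tensors of a given size

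To show that (1.1) is asymptotically sharp, we need a bound on the rank of every tensor. The idea of using a decomposition of zero with surjective differential is due to Buczyński and Michałek [6], who apply it to the maximal rank of three-way tensors. We include a proof because we need both fields and all $s\ge3$.

**Lemma 6.1.** *For fixed $s\ge3$ and $n\to\infty$, every real or complex tensor of size $n\times\dots\times n$ has rank at most $(1+o(1))\,n^{s-1}/s$.*

*Proof.* Fix $k\ge1$ and put $m=sk+1$. For $\sigma\in\{\pm1\}^m$, let $v(\sigma)\in\mathbb F^b$ list the squarefree monomials in $\sigma$ of degree at most $k$, where $b=\sum_{j\le k}\binom mj$. For large $n$, regard $\mathbb F^b$ as a subspace of $\mathbb F^n$. Since $sk<m$, the tensors
$$y_\sigma=\sigma_1\cdots\sigma_m\;v(\sigma)^{\otimes s}$$
sum to zero.

The entries of $v(\sigma)^{\otimes(s-1)}$ run through the squarefree monomials of degree at most $(s-1)k$. There are $2^m-b$ of these, and they are independent functions of $\sigma$. So the tensors $v(\sigma)^{\otimes(s-1)}$ span a space $S$ of dimension $2^m-b$. The space $F=\sum_\sigma T_{y_\sigma}$ contains the $s$ independent spaces obtained by tensoring $S$ with a complement of $\mathbb F^b$ in one of the $s$ positions. Its dimension $f$ therefore satisfies
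$$s(n-b)(2^m-b)\le f\le 2^md.$$

By Lemma 2.1, some $\ell=\lceil n^s/f\rceil+f$ translates $g_jF$ span the tensor space. The $2^m\ell$ tensors $g_jy_\sigma$ have rank one and sum to zero, and the summation map is a submersion at this tuple. Hence $\mathcal T_{2^m\ell}$ contains a neighborhood of zero. Being a cone, it is the whole space. Finally, for fixed $k$,
$$2^m\ell\le\frac{n^s}{s(n-b)(1-2^{-m}b)}+O(n),$$
and $2^{-m}b\to0$ as $k\to\infty$ because $k<m/3$. □

**Corollary 6.1.** *Fix $s\ge3$, $\epsilon>0$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$. For all sufficiently large $n$, every set of integers in $[2,(1-\epsilon)n^{s-1}/s]$ is the gap set of a tensor in $(\mathbb F^n)^{\otimes s}$, and no such tensor has a gap above $(1+\epsilon)n^{s-1}/s$. In particular, the number of different gap sets is*
$$2^{(1+o(1))\,n^{s-1}/s}.$$

*Proof.* The upper bound in (1.1) is $(1-O(1/n))\,n^{s-1}/s$. Apply Theorems 4.1 and 5.1 and Lemma 6.1. □

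The corollary does not decide which patterns occur in a window of relative width $o(1)$ around $n^{s-1}/s$.

We end with the matrices that motivated [12]. The Toeplitz matrices of order $m$ form a space of dimension $n=2m-1$. An orthonormal basis of this space identifies the $s$-level Toeplitz matrices with all levels of order $m$ isometrically with $(\mathbb F^n)^{\otimes s}$. Projecting the factors of a sum of Kronecker products onto the Toeplitz matrices does not increase its distance to such a matrix. By [12, Theorem 3.1], a minimal approximation already has Toeplitz factors. The identification therefore preserves ranks and gap sets, even when arbitrary factors are allowed.

Thus all the results above hold for multilevel Toeplitz matrices. For example, for every $R\ge2$ there is a three-level Toeplitz matrix of tensor rank $R$, with levels of order $O(\sqrt R)$, whose minimal approximation of rank $r<R$ exists exactly when $r$ is not prime.
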